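\documentclass[12pt, leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tail}{\overline{\Pi}}
\newcommand{\pd}{p_{\delta}}

\title[Impulse policies at all transaction costs]{Conditions for optimality of a $(c_1,c_2)$ policy at all transaction costs in the refracted L\'evy model with Parisian ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the dividend problem with a fixed transaction cost for a refracted spectrally negative L\'evy process with a deterministic Parisian delay. Czarna and Kaszubowski proved that the best $(c_1,c_2)$ policy is optimal if the Parisian refracted scale function is smooth and is convex beyond $c_2$. We remove the smoothness assumption and prove a converse: a $(c_1,c_2)$ policy is optimal at every cost above a given level if and only if the convexity condition holds at every such cost. We then verify convexity without assuming a log-convex L\'evy tail. If there is a Gaussian component and the delay exceeds an explicit bound, a $(0,c_2)$ policy is optimal for every cost and every refraction rate, with no condition on the jumps. For processes of bounded variation with a non-increasing L\'evy density, such a policy is optimal for every cost once the refraction rate reaches an explicit threshold, whose constant is best possible. In contrast, in a Cram\'er--Lundberg model with unbounded integer-valued claims there are, for every delay, arbitrarily large costs at which no $(c_1,c_2)$ policy is optimal.
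\end{abstract}
\maketitle

\section{Introduction}

A company that pays dividends has to weigh the present income of its shareholders against the risk of bankruptcy. If every payment carries a fixed cost $\beta>0$, dividends are paid in lumps. The simplest rule of this kind is the $(c_1,c_2)$ policy: wait until the surplus reaches $c_2$ and then pay it down to $c_1$. Its value is easy to compute, so one would like to know when no other strategy does better.

The answer depends on how a deficit is treated. Under Parisian ruin the company is closed only after its surplus has stayed negative for longer than a fixed time $r$. During that time it may also receive support at a constant rate $\delta$. If the underlying risk process is a spectrally negative L\'evy process, the surplus is then a refracted L\'evy process in the sense of Kyprianou and Loeffen \cite{KL10}. The Parisian exit problem for this process was solved by Lkabous, Czarna and Renaud \cite{LCR17} in terms of a function $V$, the Parisian refracted scale function.

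The dividend problem goes back to de Finetti \cite{F57}. For spectrally negative L\'evy processes with classical ruin, Loeffen \cite{L08,L09} showed that convexity of the scale function beyond the candidate level is sufficient for optimality, first without and then with transaction costs. This convexity holds if the tail of the L\'evy measure is log-convex, see Loeffen and Renaud \cite{LR10}. Avram, Palmowski and Pistorius \cite{APP15} solved the problem with classical ruin and a penalty by multi-band strategies. They also gave a necessary and sufficient condition, in terms of a Gerber--Shiu function, for a single band to be optimal at a given cost. Deterministic delays without costs or refraction were studied by Czarna and Palmowski \cite{CP14}. For exponential delays without refraction, Renaud \cite{R23} proved that a $(c_1,c_2)$ policy is optimal when the L\'evy tail is log-convex. Gao, Lv and He \cite{GLH25} treat a refracted model with exponential delays and a lower bankruptcy barrier.

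Our starting point is the main theorem of Czarna and Kaszubowski \cite{CK20}, who introduced the model considered here. It says that the best policy $(c_1^*,c_2^*)$ is optimal among all strategies if $V$ is sufficiently smooth and $V'$ is non-decreasing on $[c_2^*,\infty)$. They check this hypothesis for Brownian motion with drift and for exponential claims. We improve their theorem in two ways.

First, we determine the role of convexity for an arbitrary spectrally negative L\'evy process (Theorem \ref{main}). The policy $(c_1^*,c_2^*)$ is always optimal for initial capital in $[0,c_2^*]$. If $V$ is convex beyond $c_2^*$, it is optimal for every initial capital, and no smoothness is needed. More generally, the loss is bounded by the horizontal distance from $V$ to its convex minorant, provided that this distance never exceeds $\beta$. Conversely, if the convexity condition fails at some cost, then there is an interval of larger costs at which no $(c_1,c_2)$ policy is optimal. This gives a necessary and sufficient condition for optimality at all costs above any given level (Corollary \ref{iff}). The converse concerns a range of costs; we do not claim that convexity is necessary at a single cost.

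Second, we show that a long delay or strong support can take the place of log-convexity (Theorem \ref{explicit}). We give three explicit conditions, each of which makes a $(0,c_2)$ policy optimal for every $\beta>0$. Let $q$ be the discount rate and $\Phi$ the positive point at which the Laplace exponent equals $q$. If the Gaussian coefficient $\sigma$ is positive, it suffices that
\[
r\geq\max\{q^{-1},(\sigma\Phi)^{-2}\},
\]
for any L\'evy measure and any $\delta\geq0$. For a Cram\'er--Lundberg process, a bounded claim density and a long delay suffice. For a process of bounded variation with drift $p$ and a non-increasing L\'evy density, it suffices that $p-\delta\leq p(1-e^{-qr})$. The converse then shows the limits of these results. The right-hand side of the last inequality cannot be multiplied by any constant larger than one, and for unbounded integer-valued claims no delay is long enough.

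Our verification argument uses concave functions of $V$ instead of It\^o's formula. Concavity in a transformed scale is a known tool for diffusions, see Dayanik and Karatzas \cite{DK03} and, for impulse control, Egami \cite{E08}. Verification through supermartingales under weak regularity appears in \cite{APP15,C14}. For classical ruin, optimality below the first upper level is implicit in the band construction of \cite{APP15}.

Section \ref{model} describes the model and proves the properties of $V$ that we need. Section \ref{impulse} contains the verification lemma and the main theorems. Section \ref{examples} applies them to particular processes and gives the two counterexamples.

\section{Mathematical model}\label{model}

\subsection{Surplus process}
Let $X$ be a spectrally negative L\'evy process with non-monotone paths, relative to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. We write $\p_x$ for its law when $X_0=x$, and $\p=\p_0$. Its Laplace exponent is
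\[
\psi(\theta)=\log\E[e^{\theta X_1}]=\gamma\theta+\frac{\sigma^2\theta^2}{2}+\int_{(0,\infty)}\bigl(e^{-\theta z}-1+\theta z\ind_{\{z<1\}}\bigr)\Pi(dz),\qquad\theta\geq0.
\]
Thus $\Pi$ describes the sizes of the claims, and we put $\tail(z)=\Pi(z,\infty)$. Fix $\delta\geq0$ and let $Y_t=X_t-\delta t$. If $X$ has bounded variation, then $\psi(\theta)=p\theta-\int(1-e^{-\theta z})\Pi(dz)$, and we make the usual assumption
\[
\pd:=p-\delta>0.
\]
No net profit condition is imposed. By \cite{KL10}, the equation $dR_t=dX_t-\delta\ind_{\{R_t>0\}}dt$ has a unique strong solution $R$. It is a strong Markov process without positive jumps.

\subsection{Dividend problem}
A strategy $\pi$ consists of stopping times $0\leq\tau_1\leq\tau_2\leq\dots$, strictly increasing while finite and tending to infinity, and of $\mathcal F_{\tau_n}$-measurable payments $\xi_n>0$. The controlled surplus solves
\begin{equation}\label{U}
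U_t=X_t-\delta\int_0^t\ind_{\{U_s>0\}}ds-L_t,\qquad L_t=\sum_{n\geq1}\xi_n\ind_{\{\tau_n<t\}},
\end{equation}
so between payments it moves like $R$. In \cite{CK20} the controlled surplus is written as $R-L$. However, the interpretation given there and the computation of the value of a $(c_1,c_2)$ policy both require the refraction to act on the controlled surplus, as in \eqref{U}.

The Parisian ruin time with delay $r>0$ is
\[
\kappa^r=\inf\bigl\{t>0:\ t-\sup\{s\leq t:U_s\geq0\}>r\bigr\}.
\]
A strategy is admissible if $\xi_n\leq U_{\tau_n}$ on $\{\tau_n<\kappa^r\}$. For $q>0$, $\beta>0$ and $x\geq0$ put
\[
v_\pi(x)=\E_x\Bigl[\sum_{n\geq1}e^{-q\tau_n}(\xi_n-\beta)\ind_{\{\tau_n<\kappa^r\}}\Bigr],\qquad v_*(x)=\sup_{\pi\text{ admissible}}v_\pi(x).
\]
We call $\pi$ \emph{optimal} if $v_\pi(x)=v_*(x)$ for all $x\geq0$.

Before ruin we have $L_t\leq\sup_{s\leq t}X_s$. Hence the discounted payments have finite expectation, and $v_\pi(x)\in[-\infty,\infty)$ is well defined. For the same reason, a strategy whose payment times accumulate before ruin with positive probability would have value $-\infty$, so nothing is lost by excluding it.

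\subsection{Exit problems and scale functions}
We drop $q$ from the notation and write $(f*g)(x)=\int_0^xf(x-y)g(y)dy$. Let $\Phi$ be the positive root of $\psi(\theta)=q$. The scale function $W$ of $X$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi$. The scale function of $Y$ is denoted by $\WW$. The measures $W(dy)$ and $\WW(dy)$ include the possible atom at zero.

We recall some facts from \cite[Chapter 8]{K14}. The function $W$ is locally absolutely continuous on $[0,\infty)$, and $e^{-\Phi x}W(x)$ is non-decreasing. So is $e^{-\Phi x}\WW(x)$, because the root corresponding to $Y$ is at least $\Phi$. The resolvent of $X$ is
\begin{equation}\label{resolvent}
\int_0^\infty e^{-qt}\p(X_t\in dy)dt=u(y)dy,\qquad u(y)=\frac{e^{-\Phi y}}{\psi'(\Phi)}-W(-y).
\end{equation}
Since $u\geq0$, and $\psi'(\Phi)\geq q/\Phi$ by convexity,
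\begin{equation}\label{Wbound}
W(x)\leq\frac{e^{\Phi x}}{\psi'(\Phi)}\leq\frac{\Phi}{q}e^{\Phi x}.
\end{equation}

For $x\geq0$ define
\begin{equation}\label{Vdef}
\Lambda(x)=e^{-qr}\int_0^\infty W(x+z)\frac zr\,\p(X_r\in dz),\qquad V=\Lambda+\delta\,\WW*\Lambda'.
\end{equation}
By Tonelli's theorem, $\Lambda$ is locally absolutely continuous and $e^{qr}V$ is the function $V^{(q)}$ of \cite{CK20}. Let $\kappa_a^+=\inf\{t\geq0:R_t\geq a\}$. By \cite[equation (18) and Theorem 4(iii)]{LCR17}, we have $V(0)=\Lambda(0)=1$ and, when no dividends are paid,
\begin{equation}\label{exit}
\E_x\bigl[e^{-q\kappa_a^+};\,\kappa_a^+<\kappa^r\bigr]=\frac{V(x)}{V(a)},\qquad 0\leq x\leq a.
\end{equation}
The function $e^{-\Phi x}\Lambda(x)$ is non-decreasing. Hence $V$ is locally absolutely continuous and, almost everywhere,
\begin{equation}\label{Vprime}
V'(x)=\Lambda'(x)+\delta\int_{[0,x]}\Lambda'(x-y)\WW(dy)\ \geq\ \Lambda'(x)\ \geq\ \Phi e^{\Phi x}.
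\end{equation}

\subsection{Properties of scale functions}
Throughout the paper let
\[
\eta=\frac{e^{-qr}}{qr}.
\]
We first show that $V$ always lies between a convex function and a translate of it.

\begin{prop}\label{sandwich}
The function $V_\infty(x)=e^{\Phi x}+\delta\Phi\int_0^x\WW(x-y)e^{\Phi y}dy$ is convex on $[0,\infty)$, and
\[
V_\infty(x)\leq V(x)\leq V_\infty\Bigl(x+\frac{\eta}{e\Phi}\Bigr),\qquad x\geq0.
\]
\end{prop}
\begin{proof}
The derivative $V_\infty'=\Phi(V_\infty+\delta\WW)$ is increasing, which gives convexity. The function $\ell(x)=e^{-\Phi x}\Lambda(x)$ is non-decreasing and $\ell(0)=1$. We have $\E[X_re^{\Phi X_r}]=r\psi'(\Phi)e^{qr}$, and $ze^{-\Phi z}\leq1/(e\Phi)$ for $z\geq0$. Therefore \eqref{Wbound} gives
\[
\ell(x)\leq\frac{e^{-qr}}{r\psi'(\Phi)}\E[X_r^+e^{\Phi X_r}]=1+\frac{e^{-qr}}{r\psi'(\Phi)}\E[X_r^-e^{\Phi X_r}]\leq1+\frac\eta e.
\]
By \eqref{Vdef},
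\[
V(x)=e^{\Phi x}\ell(x)+\delta\int_0^x\WW(x-y)e^{\Phi y}\bigl(\Phi\ell(y)+\ell'(y)\bigr)dy.
\]
This shows that $V\geq V_\infty$. Using $\WW(x-y)e^{\Phi y}\leq\WW(x)$ in the term with $\ell'$, we also get
\[
V\leq\Bigl(1+\frac\eta e\Bigr)V_\infty+\frac\eta e\,\delta\WW=V_\infty+\frac{\eta}{e\Phi}V_\infty'.
\]
The upper bound now follows from the convexity of $V_\infty$.
\end{proof}

Exact convexity needs finer information. Differentiating \eqref{Vdef} twice would bring in $W''$, which we cannot control for a general L\'evy measure. The next formula avoids this. It is a counterpart, for positive arguments, of the use of Kendall's identity in \cite{LCP13}.

\begin{prop}\label{densityrep}
Suppose that $X_r$ has a bounded continuous density $f_r$. For $t\geq r$ let $f_t(y)=\E[f_r(y-X_{t-r})]$, which is a density of $X_t$. Then for $x\geq0$
\begin{equation}\label{rep}
\Lambda(x)=e^{\Phi x}+xH(x)+(W*k)(x),
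\end{equation}
where
\[
H(x)=\int_r^\infty\frac{e^{-qt}}{t}f_t(-x)dt,\qquad k(y)=\frac{e^{-qr}}{r}\,yf_r(-y).
\]
\end{prop}
\begin{proof}
Let $F(x)=e^{-qr}r^{-1}\E[X_rW(x+X_r)]$. Splitting according to the sign of $X_r$ gives $F=\Lambda-W*k$ on $[0,\infty)$. On the other hand, by \eqref{resolvent},
\begin{align*}
F(x)&=e^{\Phi x}-\frac{e^{-qr}}r\int_{\mathbb R}u(-x-z)zf_r(z)dz\\
&=e^{\Phi x}-\int_0^\infty e^{-q(r+s)}\frac1r\,\E\bigl[(-x-X_s)f_r(-x-X_s)\bigr]ds.
\end{align*}
The integrals converge absolutely because $0\leq u(y)\leq e^{-\Phi y}/\psi'(\Phi)$. For each $s>0$,
\[
\frac1r\,\E\bigl[(y-X_s)f_r(y-X_s)\bigr]=\frac{y}{r+s}f_{r+s}(y)\qquad\text{for a.e. }y.
\]
Indeed, for every $\theta>0$ both sides are absolutely integrable against $e^{\theta y}dy$, with integral $\psi'(\theta)e^{(r+s)\psi(\theta)}$. By Fubini's theorem, \eqref{rep} holds for almost every $x\geq0$. Both sides are continuous, so it holds for all $x\geq0$.
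\end{proof}

For bounded variation we use a formula of Gerber--Shiu type (compare \cite{APP15}). Let $\mathbf e_q$ be an independent exponential time of rate $q$. Under $\p$, put
\[
M=\sup_{t\leq r\wedge\mathbf e_q}X_t,\qquad G(x)=\E\bigl[\tail(x+M)\bigr],\quad x\geq0.
\]
Neither $M$ nor $G$ depends on $\delta$.

\begin{prop}\label{bvrep}
Let $X$ have bounded variation. Then $G(0)<\infty$ and
\begin{equation}\label{alpha}
\alpha:=\frac{q+G(0)}{\pd}\geq\frac{p\Phi}{\pd}.
\end{equation}
Let $\mu$ be the measure on $(0,\infty)$ with $\mu(x,\infty)=G(x)$. The right derivative of $V$ is
\begin{equation}\label{bv1}
V'(x)=\alpha\pd\WW(x)-\int_{(0,x]}\WW(x-y)\mu(dy),\qquad x\geq0.
\end{equation}
If $\Pi$ has a density $\rho$, then $V\in C^1[0,\infty)$ and
\begin{equation}\label{bv2}
V'=\alpha+\WW*n,\qquad n(x)=\alpha\bigl(q+\tail(x)\bigr)-\E[\rho(x+M)].
\end{equation}
\end{prop}
\begin{proof}
Let $T_z$ be the first passage time of $X$ at $z>0$. Then $\E[e^{-qT_z}]=e^{-\Phi z}$ and $\p(M\geq z)=\E[e^{-qT_z};T_z\leq r]$. For $t\in[0,\infty]$ we have
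\[
1-e^{-qt}\leq1-e^{-qt}\ind_{\{t\leq r\}}\leq\frac{1-e^{-qt}}{1-e^{-qr}},
\]
and therefore
\begin{equation}\label{Mbound}
1-e^{-\Phi z}\leq\p(M<z)\leq\frac{1-e^{-\Phi z}}{1-e^{-qr}}.
\end{equation}
Since $G(0)=\int\p(M<z)\Pi(dz)$ and $\int(1-e^{-\Phi z})\Pi(dz)=p\Phi-q$, we obtain $G(0)<\infty$ and \eqref{alpha}.

Fix $a>0$ and start $R$ at zero. It follows $Y$ until it leaves $[0,a]$. By \cite[Theorems 8.1 and 8.7]{K14}, the discounted probability of leaving at the top is $\WW(0)/\WW(a)$, where $\WW(0)=1/\pd$, and the discounted occupation density before the exit is $u_a(y)=\WW(0)\WW(a-y)/\WW(a)$. A downward exit occurs by a jump. From a position $-z<0$, the discounted probability of returning to zero before ruin is $\p(M\geq z)$. Moreover,
\[
\int_{(y,\infty)}\p(M\geq z-y)\Pi(dz)=\tail(y)-G(y).
\]
The compensation formula and \eqref{exit} thus give
\[
\frac1{V(a)}=\frac{\WW(0)}{\WW(a)}+\frac1{V(a)}\int_0^au_a(y)\bigl(\tail(y)-G(y)\bigr)dy.
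\]
Equivalently, $V=\pd\WW-\WW*(\tail-G)$. Taking Laplace transforms shows that
\begin{equation}\label{renewal}
\pd\WW=1+\WW*(q+\tail).
\end{equation}
Hence $V=1+\WW*(q+G)$. Since $q+G(y)=\alpha\pd-\mu(0,y]$, differentiation gives \eqref{bv1}. If $\Pi$ has a density $\rho$, then $\mu$ has the density $\E[\rho(\cdot+M)]$, and \eqref{bv2} follows from \eqref{bv1} and \eqref{renewal}. The function $n$ is locally integrable on $[0,\infty)$, so $V'$ is continuous.
\end{proof}

We can now give three conditions for convexity. None of them involves $\beta$.

\begin{enumerate}
\item[(A)] The variable $X_r$ has a density $f_r\in C^2(\mathbb R)$, the numbers $N_j=\sup|f_r^{(j)}|$, $j=1,2$, are finite, and
\[
qre^{qr}\geq2\max\{N_1\Phi^{-2},\,N_2\Phi^{-3}\}.
\]
\item[(B)] The process $X$ has bounded variation, $\Pi$ has a density bounded by a constant $K$, and
\[
e^{qr}>\frac{K(p-\delta)}{qp\Phi}.
\]
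\item[(C)] The process $X$ has bounded variation, $\Pi$ has a non-increasing density, and
\[
p-\delta\leq p(1-e^{-qr}).
\]
\end{enumerate}

\begin{prop}\label{convex}
Under any one of \textup{(A)}, \textup{(B)} and \textup{(C)}, the derivative $V'$ is continuous and strictly increasing on $[0,\infty)$.
\end{prop}
\begin{proof}
(A) A Lipschitz probability density is bounded, so Proposition \ref{densityrep} applies. For $t\geq r$ we have $|f_t^{(j)}|\leq N_j$. Hence $H\in C^2$ and $|H^{(j)}|\leq\eta N_j$, so that
\[
(xH(x))''\geq-\eta(2N_1+N_2x).
\]
Next, $k\in C^2$, $k(0)=0$ and $k'(y)\geq-q\eta N_1y$ for $y\geq0$. Together with \eqref{Wbound}, this gives
\[
(W*k)''(x)=\int_{[0,x]}k'(x-y)W(dy)\geq-q\eta N_1\int_0^xW(y)dy\geq-\eta N_1(e^{\Phi x}-1).
\]
Let $N=\max\{N_1,N_2/\Phi\}>0$. Condition (A) says that $2\eta N\leq\Phi^2$. By \eqref{rep}, for $x>0$,
\[
\Lambda''(x)\geq\Phi^2e^{\Phi x}-\eta N\bigl(e^{\Phi x}+1+\Phi x\bigr)>(\Phi^2-2\eta N)e^{\Phi x}\geq0.
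\]
Thus $\Lambda'$ is positive, continuous and strictly increasing. By \eqref{Vprime}, so is $V'$.

In the other two cases it suffices, by \eqref{bv2}, to prove that $n>0$ on $(0,\infty)$, because $\WW$ is positive and increasing.

(B) On $\{\mathbf e_q\leq r\}$ the variable $M$ equals $\sup_{t\leq\mathbf e_q}X_t$, and the latter has the exponential law of rate $\Phi$. Hence
\[
\E[\rho(x+M)]\leq\int_0^\infty\Phi e^{-\Phi z}\rho(x+z)dz+Ke^{-qr}\leq\Phi\tail(x)+Ke^{-qr}.
\]
By \eqref{alpha}, $n(x)\geq qp\Phi/\pd-Ke^{-qr}>0$.

(C) By \eqref{Mbound} and \eqref{alpha}, $\p(M\leq z)\leq\Phi z/(1-e^{-qr})\leq\alpha z$ for all $z\geq0$. Each set $\{z\geq0:\rho(x+z)>s\}$ is empty or an interval starting at zero. Integrating over $s>0$ we get
\[
\E[\rho(x+M)]\leq\alpha\int_0^\infty\rho(x+z)dz=\alpha\tail(x).
\]
Therefore $n(x)\geq\alpha q>0$.
\end{proof}

\section{Impulse strategy with Parisian ruin}\label{impulse}

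Let $c_1\geq0$ and $c_2>c_1+\beta$. The $(c_1,c_2)$ policy pays the surplus down to $c_1$ whenever it is at or above $c_2$. We denote its value by $v_{c_1,c_2}$ and put
\[
g_\beta(c_1,c_2)=\frac{V(c_2)-V(c_1)}{c_2-c_1-\beta}.
\]

\subsection{Representation of the value function}
The following formula is from \cite{CK20}; see \cite{L09} for classical ruin.

\begin{prop}\label{value}
For $x\geq0$,
\[
v_{c_1,c_2}(x)=\frac{V(x\wedge c_2)}{g_\beta(c_1,c_2)}+(x-c_2)^+.
\]
\end{prop}
\begin{proof}
For $x\leq c_2$, the strong Markov property and \eqref{exit} give
\[
v_{c_1,c_2}(x)=(c_2-c_1-\beta)\frac{V(x)}{V(c_2)}\sum_{j\geq0}\Bigl(\frac{V(c_1)}{V(c_2)}\Bigr)^j=\frac{V(x)}{g_\beta(c_1,c_2)}.
\]
Starting from $x>c_2$ instead of $c_2$ only adds $x-c_2$ to the payment at time zero.
\end{proof}

Let $m(\beta)$ be the infimum of $g_\beta$ and let $C^*(\beta)$ be the set of its minimisers. We need to know how they depend on the cost.

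\begin{prop}\label{minimisers}
For every $\beta>0$ the set $C^*(\beta)$ is non-empty and compact, and $m(\beta)>0$. If $\beta_j\to\beta>0$ and $(c_1^j,c_2^j)\in C^*(\beta_j)$, then along a subsequence $(c_1^j,c_2^j)$ converges to a point of $C^*(\beta)$ and $m(\beta_j)\to m(\beta)$.
\end{prop}
\begin{proof}
By \eqref{Vprime}, $V(c_2)-V(c_1)\geq e^{\Phi c_2}-e^{\Phi c_1}$. Convexity of the exponential function then gives
\begin{equation}\label{coercive}
g_\beta(c_1,c_2)\geq\max\Bigl\{\frac{e^{\Phi c_2}-1}{c_2},\ \frac{\Phi\beta}{c_2-c_1-\beta}\Bigr\}.
\end{equation}
So the positive continuous function $g_\beta$ has compact sublevel sets, which proves the first claim. Evaluating $g_{\beta_j}$ at a fixed point of $C^*(\beta)$ shows that $\limsup m(\beta_j)\leq m(\beta)$. By \eqref{coercive}, the pairs $(c_1^j,c_2^j)$ are bounded and $c_2^j-c_1^j-\beta_j$ stays away from zero. Along a convergent subsequence, $m(\beta_j)$ therefore tends to the value of $g_\beta$ at the limit. This value is at most $m(\beta)$, hence equal to it.
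\end{proof}

We write
\[
b(\beta)=\max\{c_2:\ (c_1,c_2)\in C^*(\beta)\}
\]
and note that $b(\beta)>\beta$. The definition of $m(\beta)$ and the monotonicity of $V$ give
\begin{equation}\label{gap}
V(x)-V(y)\geq m(\beta)(x-y-\beta),\qquad x\geq y\geq0.
\end{equation}
Equality holds for $(y,x)=(c_1^*,c_2^*)\in C^*(\beta)$. Subtracting this equality from \eqref{gap} with $y=c_1^*$, we find a supporting line at $c_2^*$:
\begin{equation}\label{support}
V(x)\geq V(c_2^*)+m(\beta)(x-c_2^*),\qquad x\geq c_1^*.
\end{equation}

\subsection{Optimality}
The verification lemma uses only the exit identity \eqref{exit}.

\begin{lemma}[Verification Lemma]\label{verification}
Let $\phi:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, and let $h=\phi\circ V$. If
\begin{equation}\label{intervention}
h(x)-h(y)\geq x-y-\beta\qquad\text{for all }x\geq y\geq0,
\end{equation}
then $v_*\leq h$ on $[0,\infty)$.
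\end{lemma}
\begin{proof}
Fix $x\geq0$ and an admissible strategy. Put $\tau_0=0$, $y_0=x$ and $A_0=\Omega$. For $j\geq1$ put $A_j=\{\tau_j<\kappa^r\}$ and, on this event, $y_j=U_{\tau_j}-\xi_j\geq0$.

Fix $j\geq0$. On $A_j$, consider the surplus obtained by making only the first $j$ payments. From time $\tau_j$ on, it is a refracted process started at $y_j$, and it agrees with $U$ until the next payment is made. Let $S_a$ be the first time from $\tau_j$ on at which this refracted process reaches $[a,\infty)$, and let $\tilde\kappa$ be its Parisian ruin time. On $B_a=A_{j+1}\cap\{\tau_{j+1}\leq S_a\}$ its position at $\tau_{j+1}$ is $U_{\tau_{j+1}}>0$. So the Parisian clock is at zero at both $\tau_j$ and $\tau_{j+1}$. We apply the strong Markov property and \eqref{exit} at these two times. On $A_j\cap\{y_j\leq a\}$ we get
\begin{align*}
e^{-q\tau_j}V(y_j)&=V(a)\,\E_x\bigl[e^{-qS_a}\ind_{\{S_a<\tilde\kappa\}}\mid\mathcal F_{\tau_j}\bigr]\\
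&\geq V(a)\,\E_x\bigl[e^{-qS_a}\ind_{\{S_a<\tilde\kappa\}}\ind_{B_a}\mid\mathcal F_{\tau_j}\bigr]
=\E_x\bigl[e^{-q\tau_{j+1}}V(U_{\tau_{j+1}})\ind_{B_a}\mid\mathcal F_{\tau_j}\bigr].
\end{align*}
Letting $a\to\infty$ gives
\begin{equation}\label{super}
\E_x\bigl[e^{-q\tau_{j+1}}V(U_{\tau_{j+1}})\ind_{A_{j+1}}\mid\mathcal F_{\tau_j}\bigr]\leq e^{-q\tau_j}V(y_j)\ind_{A_j}.
\end{equation}
The same inequality plainly holds with the constant $1$ in place of $V$.

The right tangent to $\phi$ at $V(y_j)$ has the form $w\mapsto a_0+a_1w$ with $\mathcal F_{\tau_j}$-measurable coefficients $a_0,a_1\geq0$. Thus $h\leq a_0+a_1V$, with equality at $y_j$. It follows that \eqref{super} also holds with $h$ in place of $V$. By \eqref{intervention}, $h(U_{\tau_{j+1}})\geq\xi_{j+1}-\beta+h(y_{j+1})$ on $A_{j+1}$. Induction now gives, for every $J\geq1$,
\[
h(x)\geq\E_x\Bigl[\sum_{j=1}^Je^{-q\tau_j}(\xi_j-\beta)\ind_{A_j}\Bigr]+\E_x\bigl[e^{-q\tau_J}h(y_J)\ind_{A_J}\bigr].
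\]
We drop the last term and apply monotone convergence separately to the payments and to the costs. This yields $h(x)\geq v_\pi(x)$.
\end{proof}

To state the main theorem we measure how far $V$ is from being convex. Fix $(c_1^*,c_2^*)\in C^*(\beta)$ and let $\underline V$ be the greatest convex minorant of $V$ on $[c_2^*,\infty)$. It lies between $V$ and the line in \eqref{support}. Hence it is continuous, $\underline V(c_2^*)=V(c_2^*)$, and its slopes are at least $m(\beta)$. Its inverse is therefore defined on $[V(c_2^*),\infty)$, and is increasing and concave with slopes at most $1/m(\beta)$. Put
\[
D(x)=\underline V^{-1}(V(x))-x\quad\text{for }x\geq c_2^*,\qquad D(x)=0\quad\text{for }0\leq x<c_2^*.
\]
Then $D\geq0$, and $D$ vanishes identically if and only if $V$ is convex on $[c_2^*,\infty)$.

\begin{theorem}\label{main}
Let $\beta>0$ and $(c_1^*,c_2^*)\in C^*(\beta)$.
\begin{enumerate}[(i)]
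\item For $0\leq x\leq c_2^*$ we have $v_*(x)=v_{c_1^*,c_2^*}(x)=V(x)/m(\beta)$.
\item If $\sup D\leq\beta$, then
\[
0\leq v_*(x)-v_{c_1^*,c_2^*}(x)\leq D(x),\qquad x\geq0.
\]
In particular, if $V$ is convex on $[c_2^*,\infty)$, the $(c_1^*,c_2^*)$ policy is optimal. Moreover, in every model $\sup D\leq e^{-qr-1}/(qr\Phi)$.
\item If $V$ is not convex on $[b(\beta),\infty)$, then there is a non-empty open interval $I\subset(\beta,\infty)$ such that, for each transaction cost in $I$, no $(c_1,c_2)$ policy is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $m=m(\beta)$ and $v=v_{c_1^*,c_2^*}$.

(i) By \eqref{gap}, Lemma \ref{verification} applies to $h=V/m$. Hence $v\leq v_*\leq V/m$. By Proposition \ref{value}, $v=V/m$ on $[0,c_2^*]$.

(ii) Define
\[
\phi(w)=\begin{cases}w/m,&0\leq w\leq V(c_2^*),\\[2pt] V(c_2^*)/m+\underline V^{-1}(w)-c_2^*,&w>V(c_2^*).\end{cases}
\]
This function is increasing and concave, and $h=\phi\circ V$ equals $v+D$. We check \eqref{intervention} in three cases.
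\begin{itemize}
\item For $y\leq x\leq c_2^*$ it is \eqref{gap}.
\item For $y\leq c_2^*\leq x$, \eqref{gap} gives
\[
h(x)-h(y)\geq x-c_2^*+\frac{V(c_2^*)-V(y)}m\geq x-y-\beta.
\]
\item For $c_2^*\leq y\leq x$ we have $h(x)-h(y)\geq x-y-D(y)\geq x-y-\beta$.
\end{itemize}
Lemma \ref{verification} gives $v_*\leq v+D$. For the last assertion, Proposition \ref{sandwich} shows that $V_\infty\leq\underline V$ on $[c_2^*,\infty)$, and then that $V(x)\leq\underline V(x+\eta/(e\Phi))$ there. Thus $D\leq\eta/(e\Phi)$.

(iii) We find a level that is never the upper level of a minimising pair, and then examine the cost at which $b$ jumps over it.

There are points $b(\beta)\leq x_1<x_2$ such that $V$ exceeds its chord $l$ somewhere on $[x_1,x_2]$. Let $a$ be the largest maximiser of $V-l$ on this interval. Then $x_1<a<x_2$. We claim that
\begin{equation}\label{never}
(c_1,a)\notin C^*(\beta')\qquad\text{for all }c_1\geq0,\ \beta'>0.
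\end{equation}
Otherwise \eqref{support} would give, for all $x$ in a two-sided neighbourhood of $a$,
\[
(m(\beta')-l')(x-a)\leq(V-l)(x)-(V-l)(a)\leq0.
\]
This forces $m(\beta')=l'$. Then $V-l$ is constant near $a$, contrary to the choice of $a$.

Let $\bar\beta=\inf\{\beta'\geq\beta:\ b(\beta')\geq a\}$. It is finite because $b(\beta')>\beta'$. By Proposition \ref{minimisers} there is a pair $(\bar c_1,\bar c_2)\in C^*(\bar\beta)$ with $\bar c_2\geq a$. Since $b(\beta)<a$, we have $\bar\beta>\beta$, and $b<a$ on $[\beta,\bar\beta)$.

We show that $I=(\bar\beta-\varepsilon,\bar\beta)$ works for small $\varepsilon>0$. If not, there are costs $\beta_j\in(\beta,\bar\beta)$ with $\beta_j\to\bar\beta$, and policies $(c_1^j,c_2^j)$ that are optimal at cost $\beta_j$. The value of a policy at zero is $1/g_{\beta_j}$. Hence $(c_1^j,c_2^j)\in C^*(\beta_j)$, and so $c_2^j<a$. Passing to a subsequence, we may assume that $(c_1^j,c_2^j)\to(c_1,c_2)\in C^*(\bar\beta)$ with $c_2\leq a$, and that $m(\beta_j)\to m(\bar\beta)$. The policy $(\bar c_1,\bar c_2)$ is available at cost $\beta_j$. Optimality at the initial capital $a$ therefore gives
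\[
\frac{V(c_2^j)}{m(\beta_j)}+a-c_2^j\geq\frac{V(a)}{g_{\beta_j}(\bar c_1,\bar c_2)}.
\]
In the limit,
\[
V(a)\leq V(c_2)+m(\bar\beta)(a-c_2)=V(c_1)+m(\bar\beta)(a-c_1-\bar\beta).
\]
As $a\geq c_2>c_1+\bar\beta$, this means that $(c_1,a)\in C^*(\bar\beta)$, which contradicts \eqref{never}.
\end{proof}

The main theorem of \cite{CK20} is the case $D\equiv0$ of part (ii) with an additional smoothness assumption. Parts (ii) and (iii) together give a characterisation.

\begin{cor}\label{iff}
Let $\beta_0\geq0$ and $b_0=\inf_{\beta>\beta_0}b(\beta)$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item For every $\beta>\beta_0$, some $(c_1,c_2)$ policy is optimal.
\item For every $\beta>\beta_0$, there is $(c_1^*,c_2^*)\in C^*(\beta)$ such that $V$ is convex on $[c_2^*,\infty)$.
\item The function $V$ is convex on $[b_0,\infty)$.
\end{enumerate}
\end{cor}
\begin{proof}
Statement (b) says that $V$ is convex on $[b(\beta),\infty)$ for every $\beta>\beta_0$. Since $V$ is continuous, this is equivalent to (c). Theorem \ref{main}(ii) shows that (b) implies (a), and Theorem \ref{main}(iii) shows that (a) implies (b).
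\end{proof}

The hypotheses of our second theorem do not involve scale functions.

\begin{theorem}\label{explicit}
Assume one of \textup{(A)}, \textup{(B)} and \textup{(C)}. Then for every $\beta>0$ the equation
\begin{equation}\label{root}
(c-\beta)V'(c)=V(c)-1
\end{equation}
has exactly one root $c_2^*$ in $(\beta,\infty)$. The $(0,c_2^*)$ policy is optimal, no other $(c_1,c_2)$ policy is optimal, and
\[
v_*(x)=\frac{V(x\wedge c_2^*)}{V'(c_2^*)}+(x-c_2^*)^+,\qquad x\geq0.
\]
\end{theorem}
\begin{proof}
By Proposition \ref{convex}, $V$ is continuously differentiable and strictly convex. Let $(c_1^*,c_2^*)\in C^*(\beta)$. If $c_1^*>0$, lowering both levels by $c_1^*$ would strictly decrease $g_\beta$. Hence $c_1^*=0$. By \eqref{support}, $V'(c_2^*)=m(\beta)$, which is \eqref{root}. The function $(c-\beta)V'(c)-V(c)$ has Stieltjes differential $(c-\beta)dV'(c)$, so it is strictly increasing on $(\beta,\infty)$. Thus the root is unique and $C^*(\beta)=\{(0,c_2^*)\}$. Optimality and the formula for $v_*$ follow from Theorem \ref{main}(ii) and Proposition \ref{value}. Every other pair has a strictly smaller value at $x=0$.
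\end{proof}

\section{Examples}\label{examples}

We first give classes of processes for which (A) holds at long delays. We then use the converse in Theorem \ref{main} to examine the limits of Theorem \ref{explicit}. The constants in (A) and (B) are not claimed to be best possible.

\subsection{Processes with a Gaussian component or many small jumps}

\begin{cor}\label{long}
\begin{enumerate}[(i)]
\item Let $\sigma>0$, let $\Pi$ be arbitrary, and put $s=\sigma\Phi\sqrt r$. If
\[
qre^{qr}\geq\max\{s^{-2},s^{-3}\},
\]
then the conclusions of Theorem \ref{explicit} hold for all $\delta\geq0$ and $\beta>0$. In particular, they hold if $r\geq\max\{q^{-1},(\sigma\Phi)^{-2}\}$.
\item Suppose that $|\E[e^{i\zeta X_1}]|=O(|\zeta|^{-\varepsilon})$ as $|\zeta|\to\infty$, for some $\varepsilon>0$. Then there is $r_0$, depending only on $X$ and $q$, such that the conclusions of Theorem \ref{explicit} hold for all $r\geq r_0$, all $\beta>0$ and all $\delta$ allowed in Section \ref{model}.
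\end{enumerate}
\end{cor}
\begin{proof}
(i) The density $f_r$ is the convolution of a probability measure with the normal density of variance $\sigma^2r$. Hence $N_1\leq(2\pi e)^{-1/2}(\sigma^2r)^{-1}$ and $N_2\leq(2\pi)^{-1/2}(\sigma^2r)^{-3/2}$. Both numerical constants are less than $1/2$, so (A) holds.

(ii) By Fourier inversion, $f_r\in C^2$ and $N_1,N_2<\infty$ for $r>3/\varepsilon$. The numbers $N_1,N_2$ do not increase with $r$, while $qre^{qr}\to\infty$. So (A) holds for all large $r$.
\end{proof}

The hypothesis of (ii) holds whenever $\Pi(dz)\geq\varepsilon z^{-1}dz$ on some interval $(0,z_0)$, because $\int_0^{z_0}(1-\cos\zeta z)z^{-1}dz=\log|\zeta|+O(1)$. It therefore covers gamma, inverse Gaussian, stable and tempered stable risk processes. It is preserved when any independent stream of claims is added.

\subsection{Cram\'er--Lundberg process}
Now let $\sigma=0$ and $\lambda=\Pi(0,\infty)<\infty$. Differentiating \eqref{renewal} gives $\pd\WW'\leq(q+\lambda)\WW$ almost everywhere. So $\WW$ is locally Lipschitz on $[0,\infty)$, and
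\begin{equation}\label{CLbound}
1\leq\pd\WW(x)\leq e^{(q+\lambda)x/\pd},\qquad x\geq0.
\end{equation}
If the claims have a bounded density, (B) holds for all large $r$. This includes Erlang, lognormal and uniform claims, whose tails are not log-convex. Some regularity of the claim law is needed, however.

\begin{prop}\label{irregular}
Suppose that there is no half-line $(z_0,\infty)$ on which the claim law has a locally bounded density. This is the case, for example, if the claims are integer-valued and unbounded. Then for all $q>0$, $r>0$ and $0\leq\delta<p$ there are arbitrarily large costs $\beta$ at which no $(c_1,c_2)$ policy is optimal.
\end{prop}
\begin{proof}
By Corollary \ref{iff}, it suffices to show that $V$ is convex on no half-line. Suppose that it is convex on $[x_0,\infty)$. For $x_0\leq x<x'$, formula \eqref{bv1}, the monotonicity of $\WW$ and \eqref{CLbound} give
\[
0\leq V'(x')-V'(x)\leq\alpha\pd\bigl(\WW(x')-\WW(x)\bigr)-\frac{\mu(x,x']}{\pd}.
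\]
If no claim arrives by time $r$ and $\mathbf e_q>r$, then $M=pr$. Hence
\[
e^{-(q+\lambda)r}\,\Pi(x+pr,x'+pr]\leq\mu(x,x']\leq\alpha\pd^2\bigl(\WW(x')-\WW(x)\bigr).
\]
So $\Pi$ has a locally bounded density on $(x_0+pr,\infty)$, a contradiction.
\end{proof}

Thus for geometric claims no delay makes $(c_1,c_2)$ policies optimal at all costs. By Corollary \ref{long}, after an arbitrarily small Brownian term is added, every sufficiently long delay does.

Finally, we show that the constant in (C) is best possible.

\begin{prop}\label{sharp}
For every $\theta>1$ there are a Cram\'er--Lundberg process with claims uniform on an interval $(0,d)$, and parameters $q,r,\delta$ with
\[
0<p-\delta\leq\theta p(1-e^{-qr}),
\]
such that no $(c_1,c_2)$ policy is optimal for any cost in some non-empty open interval.
\end{prop}
\begin{proof}
Take $p=r=1$ and, for small $q>0$, put
\[
\lambda=q^{2/3},\qquad d=1+q,\qquad x_0=\tfrac23q.
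\]
We assume that $(q+\lambda)d\leq1$ and $e^{q+\lambda}<5/4$. We have $M\leq1$. For $z\leq1$, we have $M\geq z$ if neither a claim nor $\mathbf e_q$ occurs by time $z$, so $\p(M<z)\leq(q+\lambda)z$. Consequently
\[
G(0)=\frac\lambda d\int_0^d\p(M<z)dz\leq\lambda(\lambda+2q)=O(q^{4/3}).
\]
Since $G$ does not depend on $\delta$, we may choose $\delta$ by setting
\[
\pd=(q+G(0))\,\frac{qd+\lambda(d-x_0)}{\lambda},\qquad\text{so that}\qquad\alpha=\frac{\lambda}{qd+\lambda(d-x_0)}.
\]
Then $q\leq\pd\leq q(1+O(q^{1/3}))$. For small $q$ this gives $0<\delta<1$ and $\pd\leq\theta(1-e^{-q})$.

We determine the sign of the function $n$ in \eqref{bv2}. For $x\geq d$ it equals $\alpha q$. For $0<x<d$,
\[
n(x)=\frac\lambda d\Bigl[\frac{qd+\lambda(d-x)}{qd+\lambda(d-x_0)}-\p(M<d-x)\Bigr].
\]
If $q\leq x<d$, then $z=d-x\leq1$, and the fraction in the brackets is at least $z/d\geq(q+\lambda)z$. Hence $n\geq0$ on $[q,\infty)$. If $x<q$, the probability equals one and $n(x)=\alpha\lambda(x_0-x)/d$. So $n$ is positive on $(0,x_0)$ and negative on $(x_0,q)$. With $A=\alpha\lambda q^2/(18d\pd)$ we have
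\[
\int_0^{x_0}n(y)dy=4A\pd,\qquad\int_{x_0}^qn(y)dy=-A\pd.
\]
By \eqref{CLbound} and $\pd\geq q$, we have $1\leq\pd\WW<5/4$ on $[0,q]$. Formula \eqref{bv2} now gives
\[
V'(x_0)\geq\alpha+4A,\qquad V'(q)<\alpha+5A-A=\alpha+4A.
\]
Thus $V$ is not convex on $[x_0,\infty)$.

It remains to find a cost with $b(\beta)<x_0$. For $x\geq x_0$, the monotonicity of $\WW$ and the signs of $n$ give
\[
V'(x)\geq\alpha+\WW(x-x_0)\int_0^{x\wedge q}n(y)dy\geq\alpha+3A.
\]
On the other hand, \eqref{support} gives, for $\beta<1$,
\[
V'(b(\beta))=m(\beta)\leq g_\beta(0,\sqrt\beta),
\]
and the right-hand side tends to $V'(0)=\alpha$ as $\beta\downarrow0$. Hence $b(\beta)<x_0$ for small $\beta$. For such a cost $V$ is not convex on $[b(\beta),\infty)$, and Theorem \ref{main}(iii) completes the proof.
\end{proof}

In this example $qr$ is small and $Y$ has negative mean. We do not know the best threshold for a fixed value of $qr$, or under a net profit condition on $Y$.

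\end{document}
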